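\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\title{Edgeworth expansion without Cram\'er's condition under continuous monitoring: the exact worst-case exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
We study a smooth function of sample means which is compared with one or two real-analytic boundaries after every observation from time $n$ to time $\lambda n$, as in an online AB test. For i.i.d. vectors with moments of all orders and nonsingular covariance, we prove a one-term Edgeworth expansion for the probability of no crossing, with remainder $O(n^{-1/2-\gamma+\delta})$ for every $\delta>0$. No Cram\'er or non-lattice condition is needed, and the remainder is uniform in the distribution under uniform moment and covariance bounds. The exponent $\gamma$ is given by the orders of contact of the boundaries with their tangents. It is positive exactly when no boundary is a straight line, and $1/2+\gamma=5/8$ for the Pocock and normal mixture boundaries. A bootstrap based on the first $n$ observations has the same accuracy. In the worst case the exponent cannot be improved, either for the expansion or by any estimator of this probability, already for the standardized mean of three-point distributions.
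\end{abstract}

\section{Introduction and Main Result}

A Gaussian approximation based on $n$ observations is usually wrong by a term of order $n^{-1/2}$. An Edgeworth expansion identifies this term. It is also the standard way to show that the bootstrap removes it, a property called second-order accuracy \cite{Hall}. For smooth functions of sample means, the classical theorem \cite{BG} assumes Cram\'er's condition: the modulus of the characteristic function of one observation stays away from $1$ at infinity.

Cauvin \cite{Cauvin} points out that this assumption fails in AB testing. The Bernoulli assignment makes the observed vector \emph{semi-lattice}, meaning that one of its projections is lattice. He studies the Bernoulli weighted mean as a first step toward a theory of Edgeworth expansions and of the bootstrap for such vectors. The results of \cite{BabuSingh, BaiRao, WHB} allow lattice coordinates, provided that another part of the vector is smooth enough. At a fixed sample size some restriction is unavoidable: the distribution of a binary mean has jumps of order $n^{-1/2}$, and the bootstrap is not second-order accurate for it \cite{Singh}.

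Online experiments, however, are often monitored continuously \cite{JKPW, WS}, so that the relevant quantity is a boundary crossing probability. For random walks its Brownian approximation has error $O(n^{-1/2})$ \cite{Nagaev}, and the first correction involves the overshoot over the boundary. This correction was found by Siegmund \cite{Siegmund} and Siegmund and Yuh \cite{SY} for straight boundaries; see \cite{DTW, Tarasov} for recent work on walks conditioned to stay positive. The results closest to ours are those of Keener \cite{Keener}, for a curved boundary and a fixed one-dimensional walk satisfying Cram\'er's condition, and of Gobet and Menozzi \cite{GM}, for Euler schemes with Gaussian increments. Lattice walks with nonzero drift and curved boundaries are studied in \cite{Lalley}.

In this work we show that under continuous monitoring the smoothness assumption can be dropped altogether. One expansion holds uniformly over lattice, semi-lattice, nearly lattice and smooth distributions, and its worst-case error exponent is determined by the geometry of the boundary.

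Let $X,X_1,X_2,\dots$ be i.i.d. in $\rr^d$ with law $P$, mean $\mu$ and covariance $\Sigma$. For a Borel function $g$ which is $C^3$ near $\mu$, put
\[
v=\nabla g(\mu),\qquad H=\nabla^2g(\mu),\qquad L=v\cdot(X-\mu).
\]
We say that $g$ is \emph{normalized} for $P$ if $g(\mu)=0$ and $\E L^2=1$. A family of normalized pairs $(P,g)$ is \emph{regular} if each moment $\E|X-\mu|^q$ is bounded over the family and if, for some $C_0$, we have $\Sigma\ge C_0^{-1}\mathrm{Id}$ and the $C^3$ norm of $g$ on the ball of radius $1/C_0$ about $\mu$ is at most $C_0$.

Fix $\lambda\in(1,\infty)$ and two positive functions $b_+,b_-$ which are real-analytic on a neighborhood of $[1,\lambda]$. We also allow $b_-\equiv\infty$, in which case all terms with subscript $-$ are omitted. The monitored statistic is
\[
\M_n=\max_{n\le k\le N}\ \max_\pm\ \frac{\pm k\,g(\bar X_k)}{\sqrt n\,b_\pm(k/n)},\qquad N=\lfloor\lambda n\rfloor .
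\]
Let $j_\pm(t)$ be the least $j\ge2$ with $b_\pm^{(j)}(t)\ne0$, and $j_\pm(t)=\infty$ if $b_\pm$ is affine. Put $\omega(1)=\omega(\lambda)=1/2$ and $\omega(t)=1$ for $1<t<\lambda$, and define
\[
\gamma=\min_\pm\ \min_{1\le t\le\lambda}\ \frac{\omega(t)}{2j_\pm(t)}\ \in\ [0,1/8].
\]
Thus $\gamma>0$ if and only if no boundary is affine.

The coefficients of the expansion are as follows. Let $\chi$ be the first strictly positive value of a random walk with steps distributed as $L$, and put
\begin{gather*}
\rho(L)=\frac{\E\chi^2}{2\E\chi},\qquad \rho_\pm=\rho(\pm L),\\
\kappa=\E L^3,\qquad H_0=\operatorname{tr}(H\Sigma),\qquad H_1=v^T\Sigma H\Sigma v .
\end{gather*}
Given $c>0$, let $\beta$ be a standard Brownian motion and $\theta$ its first exit time, from time $1$ on, from the strip $-cb_-(t)<x<cb_+(t)$. Let $u(t,x)$ be the probability that $\beta$ stays in the strip during $[t,\lambda]$ given $\beta_t=x$, and let $f_\pm(t)=|u_x(t,\pm cb_\pm(t))|$, the derivative being taken from inside. With $\phi$ the standard Gaussian density, define
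\begin{gather*}
p_0(c)=\int u(1,x)\phi(x)\,dx,\qquad
\Gamma_\pm(dt)=f_\pm(t)\,\P(\theta\in dt,\ \pm\beta_\theta>0)\quad\text{on }(1,\lambda),\\
\Gamma_0=\int u(1,x)(x^3-3x)\phi(x)\,dx+\E\int_1^{\theta\wedge\lambda}u_{xxx}(t,\beta_t)\,dt,\\
p_1(c)=\frac{\kappa}{6}\Gamma_0+\sum_\pm\int\left[\rho_\pm\mp\frac12\left(H_0-H_1+H_1\frac{c^2b_\pm(t)^2}{t}\right)\right]\Gamma_\pm(dt).
\end{gather*}

\begin{theorem}[Uniform Edgeworth expansion]\label{Main}
For every $\delta>0$,
\begin{equation}\label{expansion}
\P(\M_n\le c)=p_0(c)+n^{-1/2}p_1(c)+O\big(n^{-1/2-\gamma+\delta}\big),
\end{equation}
uniformly over any regular family and over $c$ in any compact subset of $(0,\infty)$. The same holds for $\P(\M_n<c)$.
\end{theorem}

For the bootstrap we use the smooth function model of \cite{Hall}, which covers standardized and studentized statistics. The laws of the family are carried by a set $\mathcal X$, their means lie in a compact set $\mathcal K$, and $g=A(\cdot,\mu)$ for a fixed Borel function $A$ which is $C^3$ near $\{(m,m):m\in\mathcal K\}$. Moreover, $A(\cdot,m)$ is normalized for every finitely supported law on $\mathcal X$ whose mean $m$ is near $\mathcal K$. Let $\M_n^*$ be computed with $A(\cdot,\bar X_n)$ from $N$ draws with replacement out of $X_1,\dots,X_n$. Its conditional law $\P^*$ is available when monitoring starts.

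\begin{theorem}[Bootstrap]\label{Boot}
Consider a regular family in this model. Let $\delta>0$, $0<\alpha<1/2$, and let $I\subset(0,\infty)$ be compact. Then, with probability $1-O(n^{-1})$,
\[
\sup_{c\in I}\big|\P^*(\M_n^*\le c)-\P(\M_n\le c)\big|\le Cn^{-1/2-\gamma+\delta}.
\]
If $\hat c$ is the $(1-\alpha)$-quantile of $\M_n^*$, then $\P(\M_n\le\hat c)=1-\alpha+O(n^{-1/2-\gamma+\delta})$. All constants are uniform over the family.
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{Lower}
Fix the boundaries and $c>0$, and consider the standardized mean: $d=1$ and $g(x)=(x-\mu)/\sigma$ with $\sigma^2=\operatorname{Var}X$. There is $c_0>0$ such that, for every large $n$, there are two laws on $\{-1,0,1\}$, with all masses at least $1/5$, having the following properties.
\begin{enumerate}
\item For one of them, the remainder in \eqref{expansion} has absolute value at least $c_0n^{-1/2-\gamma}$.
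\item Every estimator of $\P(\M_n\le c)$ based on $X_1,\dots,X_N$ has, under one of them, an error of at least $c_0n^{-1/2-\gamma}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Hence \emph{the bootstrap distribution is uniformly second-order accurate over every regular family if and only if no boundary is a straight line}. For Pocock's boundary $\sqrt t$, and for the normal mixture boundaries $\sqrt{(t+s)(a+\log(1+t/s))}$ with $a,s>0$, the second derivative never vanishes and the exponent is $5/8$. For the constant boundary of O'Brien and Fleming it is $1/2$. If $b_+=b_-$ is not affine, symmetry gives $p_1=(\rho_++\rho_-)\Gamma_+((1,\lambda))>0$, so that Brownian critical values have an error of exact order $n^{-1/2}$.

For an AB test, let $T$ be Bernoulli with parameter $p\in(0,1)$, and let the outcome $Y$ have all moments and positive variance in each arm. The Bernoulli weighted mean of \cite{Cauvin} corresponds to $X=(T,TY)$. The studentized difference of the two arm means corresponds to $X=(T,TY,(1-T)Y,TY^2,(1-T)Y^2)$, where a square is dropped if the outcome takes only two values in that arm. Theorem \ref{Main} applies to both statistics and Theorem \ref{Boot} to the second, whether the outcome is binary, a count or continuous. We do not treat an infinite horizon. Theorem \ref{Lower} is a worst-case statement about the distribution function: its laws depend on $n$, and it gives no lower bound for the coverage error.

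The main idea is that a walk run for a random time forgets its lattice structure relative to a line, unless the slope of the line is resonant. Every law has few resonant slopes, and a curved boundary cannot stay long at them. Section \ref{Prelim} proves the two facts about slopes. Section \ref{Proof} reduces the expansion to the mean overshoot, following the heat equation method of \cite{GM, Keener}, and then proves Theorem \ref{Main}. Section \ref{Last} proves Theorems \ref{Boot} and \ref{Lower}.

\section{Preliminary results}\label{Prelim}

We absorb $c$ into $b_\pm$, which does not change $\gamma$. Until the truncation at the end of Section \ref{Proof}, we assume
\begin{equation}\label{standing}
|X-\mu|\le B,\quad |L|\le B,\quad \E|X-\mu|^4\le C_0,\quad \Sigma\ge C_0^{-1}\mathrm{Id},\quad |H|\le C_0,
\end{equation}
where $2\le B\le n^{\delta_0}$, $\delta_0>0$ is small and $n$ is large. Constants $C,c_1,c_2,\dots$ may depend on $d$, $C_0$, the boundaries and the range of $c$. Put $\ell=B\log n$. We write $x\lesssim y$, or $x=\Ot(y)$, if $|x|\le C\ell^Cy$. An event is \emph{negligible} if its probability decays faster than every power of $n$. The variables that we integrate over such events have polynomially bounded second moments, so we discard these events without comment.

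Let $W_k=L_1+\dots+L_k$. For $y\ge0$, let $\nu(y)=\min\{k:W_k>y\}$ and $R(y)=W_{\nu(y)}-y$, so that $\chi=R(0)$. Write $\rho=\rho(L)$. A bound on $\E L^4$ alone gives
\begin{equation}\label{ladder}
\P(L>c_1)\ge c_1,\qquad \E\chi\ge c_1^2,\qquad \P(\nu(0)>k)\le Ck^{-1/2}.
\end{equation}
For the last inequality, the identity $1-\E z^{\nu(0)}=\exp(-\sum_kz^k\P(W_k>0)/k)$ \cite[Chapter XII]{Feller} and the Berry--Esseen theorem give $1-\E z^{\nu(0)}\le C\sqrt{1-z}$; take $z=1-1/k$.

Let $V$ be independent of the walk, with density $\P(\chi>x)/\E\chi$ on $x>0$. This density is bounded, $V\le B$ and $\E V=\rho$. The renewal process with delay $V$ and increments $\chi$ is stationary, whether or not $\chi$ is lattice \cite[Chapter XI]{Feller}. Therefore
\begin{equation}\label{stationary}
R(y-V)\ \text{has the law of }V\qquad\text{for every }y\ge B.
\end{equation}

We first show that overshoots are stable once the level is averaged. In this section, primes on $W,\nu,R,V$ refer to a walk with steps $L'$.

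\begin{lemma}\label{Stability}
Let $L'$ be coupled with $L$ so that $\E|L-L'|\le\eta\le1$.
\begin{enumerate}
\item If $\psi$ is $1$-Lipschitz and $|\psi|\le2B$, then
$\int_0^{3B}\E|\psi(R(y))-\psi(R'(y))|\,dy\lesssim\sqrt\eta$,
where $\psi(R'(y))$ is read as $0$ when $\nu'(y)=\infty$.
\item If $L'$ has mean $0$, variance $1$ and a finite third moment, then
$|\rho(L)-\rho(L')|\lesssim\sqrt\eta+\E[V';V'>B]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take i.i.d. copies of the pair $(L,L')$. Let $0=\nu_0<\nu_1<\cdots$ be the strict ascending ladder epochs of $W$, and put
\[
\Delta_i=\sum_{k\le\nu_i}|L_k-L_k'|,\qquad d_i=\min(B,\Delta_i-\Delta_{i-1}).
\]
The $d_i$ are i.i.d. By Wald's identity and \eqref{ladder}, with $k=\lceil1/\eta\rceil$,
\[
\E d_1\le\eta\,\E(\nu_1\wedge k)+B\,\P(\nu_1>k)\lesssim\sqrt\eta .
\]
If $y\in[W_{\nu_{i-1}},W_{\nu_i})$ is at distance more than $\Delta_i$ from both endpoints, the two walks cross $y$ at the same time and $|R(y)-R'(y)|\le\Delta_i$. This interval therefore contributes at most $CB(d_1+\dots+d_i)$ to the integral. Only $i\le i_*=\min\{i:W_{\nu_i}>3B\}$ matters, so the total is at most $CB\sum_{i\le i_*}d_i(i_*-i+1)$. By Wald's identity, $\E i_*\le CB$, and on $\{i\le i_*\}$ the conditional mean of $i_*-i+1$ at time $\nu_i$ is also at most $CB$. Since $d_i$ is independent of $\{i\le i_*\}$, the first claim follows.

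For the second, take $V,V'$ independent of each other and of the walks, and $\psi(x)=\min(x,B)$. On $\{V'\le B\}$ put $y=2B-V-V'$. This random level lies in $[0,2B]$ and has a bounded density. By stationarity of the first renewal process, $\E[\psi(R(y));V'\le B]=\rho(L)\P(V'\le B)$. By stationarity of the second, $\E[\psi(R'(y));V'\le B]$ is within $\E[V';V'>B]$ of $\rho(L')$. Apply the first claim.
\end{proof}

Over a short time the boundary is close to a line of slope $\eps$, and crossing this line means that the walk with steps $L-\eps$ crosses a fixed level. All slopes below satisfy $|\eps|\le Cn^{-1/2}$. The next quantity takes the place of Cram\'er's condition.

\begin{defn}[Distance from resonance]
For a slope $\eps$, let
\[
\Lambda(\eps)=\min_{1/B\le|s|\le n^{1/4}}\big|1-\E e^{is(L-\eps)}\big| .
\]
\end{defn}

Cram\'er's condition keeps a characteristic function away from the whole unit circle, whereas $\Lambda$ measures its distance from the single point $1$. This is why the following bound holds for every law.

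\begin{lemma}\label{Few}
For $1\le M\le Cn$,
\[
\int_{|\eps|\le Cn^{-1/2}}\min\left(1,\frac1{M\Lambda(\eps)}\right)d\eps\lesssim\frac1M .
\]
\end{lemma}
\begin{proof}
By integration over level sets, it suffices to show that $\{\eps:\Lambda(\eps)\le\eta\}$ has measure $\lesssim\eta$ for $\eta\ge1/n$. By conjugation we only consider $s>0$. Cover $[1/B,n^{1/4}]$ by the intervals $[k/(2B),(k+1)/(2B)]$, $2\le k\le2Bn^{1/4}$. Suppose that $s_1,s_2$ lie in the $k$th interval and that $\zeta_l=e^{is_l(L-\eps_l)}$ satisfies $|1-\E\zeta_l|\le\eta$ for $l=1,2$. Then $\E|\zeta_l-1|^2\le2\eta$. We have $\zeta_2=\zeta_1e^{i\Delta}$, where
\[
\Delta=(s_2-s_1)L-(s_2\eps_2-s_1\eps_1),\qquad|\Delta|\le1 .
\]
Hence $\E\Delta^2\le C\eta$, and in particular $|s_2-s_1|\le C\sqrt\eta$. By the Cauchy--Schwarz inequality,
\[
\E(\zeta_2-\zeta_1)=\E(e^{i\Delta}-1)+\E[(\zeta_1-1)(e^{i\Delta}-1)]=i\E\Delta+O(\eta).
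\]
Thus $|s_2\eps_2-s_1\eps_1|\le C\eta$, and $s_1|\eps_2-\eps_1|\le C(\eta+\sqrt{\eta/n})\le C\eta$. The slopes associated with the $k$th interval form a set of diameter at most $CB\eta/k$. Sum over $k$.
\end{proof}

We next show that, away from resonance, the overshoot over a distant line has mean close to $\rho$. Take $L'=L-\eps$ and put
\[
h(y)=\E[R'(y)-\rho;\ \nu'(y)<\infty],\qquad q(y,\eta)=\P(\nu'(y)<\infty,\ R'(y)\le\eta).
\]
Note that $q(y,\eta)$ is the probability that $W'$ has a record value in $(y,y+\eta]$.

\begin{lemma}\label{Mixing}
Let $\sqrt n\le m\le Cn$ and $m\Lambda(\eps)\ge1$, and put $y_0=\ell^3\sqrt m$. Then
\[
q(y,\eta)\lesssim\eta+n^{-1/4}\quad(y\ge2y_0,\ \eta>0),\qquad h(y)\lesssim n^{-1/4}\quad(y\ge3y_0).
\]
\end{lemma}
\begin{proof}
We first observe that
\begin{equation}\label{averaged}
\E h(y-V)\lesssim n^{-1/4}\qquad(y\ge3B).
\end{equation}
Indeed, stop $W'$ when it first exceeds $y-3B$, if it ever does. Its distance to $y$ is then in $[B,3B]$ and is independent of $V$. From that time on, compare it with the walk without drift, using Lemma \ref{Stability} with $\psi(x)=\min(x,2B)-\rho$. That walk contributes $0$ by \eqref{stationary}, and the difference is $\lesssim\sqrt{|\eps|}$.

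Let $n_0=\lceil\log^2n\rceil$. Let $N_0$ be a sum of $n_0$ geometric variables on $\{0,1,\dots\}$ with mean $m$, and let $U_0$ be a sum of $n_0$ uniform variables on $[-2n^{-1/4},2n^{-1/4}]$, all independent of everything else. Then $|U_0|\le\eta_0:=2n_0n^{-1/4}$, and $\max_{k\le N_0}|W_k'|\le y_0/2$ outside a negligible event. The characteristic function of $W'_{N_0}$ is
\[
\big(1+m(1-\E e^{is(L-\eps)})\big)^{-n_0}.
\]
Its modulus is at most $(1+ms^2/3)^{-n_0}$ for $|s|\le1/B$. It is at most $2^{-n_0/2}$ for $1/B\le|s|\le n^{1/4}$, because $|1+\zeta|^2\ge1+|\zeta|^2$ when $\operatorname{Re}\zeta\ge0$. For larger $|s|$, the characteristic function of $U_0$ has modulus at most $(n^{1/4}/(2|s|))^{n_0}$. By Fourier inversion, $U=W'_{N_0}+U_0$ has a density bounded by $Cm^{-1/2}$, with derivative bounded by $C/m$.

By \eqref{ladder}, the step following a record of $W'$ exceeds $c_1/2$ with probability at least $c_1$. The expected number of records in a unit interval is therefore bounded. For $y\ge2y_0$ and $\eta\le1$, the Markov property at time $N_0$ gives, up to a negligible term,
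\[
q(y,\eta)\le Cm^{-1/2}\int_{|x|\le y_0}q(y-x-\eta_0,\eta+2\eta_0)\,dx\le Cm^{-1/2}y_0(\eta+\eta_0).
\]
This is the first claim, which is trivial for $\eta>1$.

It follows that $h(y_1)-h(y_2)\lesssim n^{-1/4}$ whenever $y_1,y_2\ge2y_0$ and $|y_1-y_2|\le\eta_0$. Set $h=0$ on negative numbers. For $y\ge3y_0$, the Markov property at time $N_0$ now gives $h(y)=\E h(y-U)+\Ot(n^{-1/4})$. The total variation distance between $U$ and $U+V$ is $\lesssim y_0/m\lesssim n^{-1/4}$. We may thus replace $U$ by $U+V$, and \eqref{averaged} completes the proof.
\end{proof}

Finally, we collect some standard Brownian estimates. Let $r(t,x)$ be the sum of $\sqrt{\lambda-t}$ and the distance from $x$ to $\{b_+(t),-b_-(t)\}$.

\begin{lemma}\label{Brownian}
For $t<\lambda$, the function $u$ is smooth on the closed strip, solves $u_t+\frac12u_{xx}=0$, and satisfies $|\partial_t^i\partial_x^ju|\le C_{ij}r^{-2i-j}$. In particular $f_\pm\le C(\lambda-t)^{-1/2}$ and $|f_\pm'|\le C(\lambda-t)^{-3/2}$. For each $t_0\in[1,\lambda]$, with $\omega=\omega(t_0)$, the $\Gamma_\pm$-measure of the interval between $t_0$ and $t$ is
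\begin{equation}\label{localmass}
c_\pm(t_0)|t-t_0|^\omega+O(|t-t_0|^{2\omega}),\qquad c_\pm(t_0)>0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $0\le u\le1$, the derivative bounds are the scaled Schauder estimates \cite[Chapter IV]{Lieberman} on a parabolic cylinder of radius $r/C$. Within distance $\sqrt{\lambda-t}$ of a boundary, use the estimates up to the boundary, where $u=0$. Elsewhere, extend $u$ by $1$ for $t\ge\lambda$ and use interior estimates.

The density of $\theta$ on each side is half the absolute spatial derivative, at that boundary, of the density of the killed process. By boundary regularity and Hopf's lemma it is smooth and positive on $(1,\lambda]$, and $f_\pm$ is smooth and positive on $[1,\lambda)$. This gives \eqref{localmass} at interior points. Conditioning on $(\beta_t-\beta_1)_{t\ge1}$ gives
\[
\P(1<\theta\le1+s,\ \pm\beta_\theta>0)=\phi(b_\pm(1))\sqrt{2s/\pi}+O(s),
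\]
which settles $t_0=1$. For $t_0=\lambda$, compare the nearer boundary with two lines of slopes $\pm C$. From distance $y$, the chance of reaching the other boundary first is $O(y)$. This gives $f_\pm(t)=\sqrt{2/(\pi(\lambda-t))}+O(1)$, as required.
\end{proof}

\section{Proof of Theorem \ref{Main}}\label{Proof}

Put $S_k=\sum_{i\le k}(X_i-\mu)$, so that $W_k=v\cdot S_k$, and put $\xi_k=S_k^THS_k/(2k)$. We work with the quadratic approximation $W_k+\xi_k$ of $kg(\bar X_k)$. A parameter $z\in[-1,1]$ will absorb the Taylor remainder. The distances to the boundaries are
\[
D_k^\pm=\sqrt n\,b_\pm(k/n)+z\mp(W_k+\xi_k).
\]
Let $\tau$ be the first $k\in[n,N]$ at which one of them is negative, and $\tau=\infty$ if there is none. Let $\Omega_\pm=\{\tau\le N,\ D_\tau^\pm<0\}$, and on this event let $R=-D_\tau^\pm$ be the overshoot. We also put
\[
N_1=N-\lceil n^{1/4}\rceil,\qquad w(dt)=\frac{dt}{\sqrt{(t-1)(\lambda-t)}} .
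\]

We use Zaitsev's strong approximation \cite[Corollary 1 and Section 3]{Zaitsev}. A walk of $N$ centered i.i.d. steps in $\rr^d$, with identity covariance and norm at most $B$, can be coupled with a standard Gaussian walk so that their maximal distance exceeds $C_dB(\log N+x)$ with probability at most $e^{-x}$. Apply it to $\Sigma^{-1/2}S_k$. We obtain a Brownian motion $G$ with covariance $\Sigma$ such that, outside a negligible event,
\[
S_{\lfloor nt\rfloor}-\sqrt n\,G_t\lesssim1,\qquad G_t-G_s\lesssim|t-s|^{1/2}+n^{-1/2}\qquad(0\le s,t\le\lambda).
\]
Take $\beta=v\cdot G$ and $\xi(t)=G_t^THG_t/(2t)$. On the same event, for $n\le k<k+i\le N$,
\begin{equation}\label{slow}
\xi_k\lesssim1,\qquad\xi_k-\xi(k/n)\lesssim n^{-1/2},\qquad\xi_{k+i}-\xi_k\lesssim\sqrt{i/n},\qquad W_{k+i}-W_k\lesssim\sqrt i .
\end{equation}
In particular $R\lesssim1$ when $\tau>n$. The coupling gives the following rough bounds.

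\begin{lemma}\label{Rough}
\begin{enumerate}
\item For $n\le k\le N$ and $y\ge1$,
\[
\P(\tau>k,\ D_k^\pm\le y)\lesssim\frac{y^2}{\sqrt{n(k-n+1)}},\qquad
\P(\tau=k+1)\lesssim\frac1{\sqrt{n(k-n+1)}} .
\]
\item For $n\le k\le N_1$ and $j=3,4$, we have $\E[r(k/n,W_k/\sqrt n)^{-j};\tau>k]\lesssim(\lambda-k/n)^{1-j/2}$. Likewise $\E[r(t,\beta_t)^{-j};\theta>t]\le C(\lambda-t)^{1-j/2}$.
\item For $1\le t\le\lambda$, the symmetric difference of $\{\tau\le nt\}\cap\Omega_\pm$ and $\{\theta\le t,\ \pm\beta_\theta>0\}$ has probability $\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A Brownian bridge of duration $s$, whose endpoints lie at distances $d_0,d_1$ below a line, stays below it with probability $1-e^{-2d_0d_1/s}\le2d_0d_1/s$. Majorize a Lipschitz boundary on $[1,t]$ by a line through its value at $t$, and note that $d_0\le d_1+C(t-1)+|\beta_t-\beta_1|$. Given $\beta_t-\beta_1$, the variable $\beta_t$ has a bounded density. Hence the probability that $\beta$ stays below the boundary on $[1,t]$ and ends within $x$ of it is at most $C\min(x,x^2/\sqrt{t-1})$. Apply this to the boundary raised by $\Ot(n^{-1/2})$, with $x=\Ot(y/\sqrt n)$, to get the first bound. The second follows because an exit at time $k+1$ requires $\min_\pm D_k^\pm\lesssim1$.

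In part 2, $r$ is bounded below for times up to $(1+\lambda)/2$. For later times, the probability of survival together with $r\le x$ is $\lesssim x^2$, and at most $Cx^2$ for $\beta$. Sum over dyadic $x\ge\sqrt{\lambda-t}$.

For part 3, let $\Xi_x$ be the event that $\beta+x$ first exits through the upper side, and does so by time $t$. Both events for the sign $+$ lie between $\Xi_{-x}$ and $\Xi_x$ for some $x\lesssim n^{-1/2}$. Given $(\beta_s-\beta_1)_{s\ge1}$, the event $\Xi_x\setminus\Xi_{-x}$ confines $\beta_1$ to an interval of length $2x$. The other sign is symmetric.
\end{proof}

For a random variable $\zeta$, write $\E_\pm[\zeta]=\E[f_\pm(\tau/n)\zeta;\ \Omega_\pm,\ n<\tau\le N_1]$. Lemmas \ref{Brownian} and \ref{Rough} give
\begin{equation}\label{weight}
\E_\pm[\mathbf 1_J(\tau/n)]\lesssim w(J)
\end{equation}
for every interval $J\subset[1,\lambda]$ of length at least $1/n$. Quantities which do not involve the overshoot can be replaced by their Brownian versions.

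\begin{lemma}\label{Replace}
If $\psi:[1,\lambda]\to\rr$ has supremum norm and total variation at most $1$, then
\begin{align*}
\E_\pm[\psi(\tau/n)]&=\int\psi\,d\Gamma_\pm+\Ot(n^{-1/6}),\\
\E_\pm[\xi_\tau]&=\frac12\int\left(H_0-H_1+H_1\frac{b_\pm(t)^2}{t}\right)\Gamma_\pm(dt)+\Ot(n^{-1/6}).
\end{align*}
\end{lemma}
\begin{proof}
The process $G-\Sigma v\beta$ is independent of $\beta$, so
\[
\E[\xi(t)\mid\beta]=\tfrac12\big(H_0-H_1+H_1\beta_t^2/t\big).
\]
The main terms are therefore the analogues of the left sides with $(\theta,\xi(\theta))$ in place of $(\tau/n,\xi_\tau)$.

Cut $(1,\lambda]$ into equal cells of length comparable to $n^{-1/3}$. Every cell has $w$-measure $O(n^{-1/6})$. By \eqref{weight} and \eqref{localmass}, we may discard the last cell on both sides. On the other cells, the Brownian analogue of \eqref{weight} holds by Lemma \ref{Rough}(3). Replace $f_\pm$, $\psi$ and $\xi$ on each of them by the values of $f_\pm(t)$, $\psi(t)$ and $\xi(t)$ at its left endpoint. Each replacement costs $\Ot(n^{-1/6})$ in total, by the bound on $f_\pm'$, the bound on the variation of $\psi$, and \eqref{slow} respectively. The two sides now differ only through the indicators of the cells. By Lemma \ref{Rough}(3), this costs $\lesssim n^{-1/2}\sum f_\pm(t)\lesssim n^{-1/6}$, the sum being over left endpoints.
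\end{proof}

For a union of intervals $J$, define the overshoot error
\[
\Err_\pm(J)=\E_\pm[(R-\rho_\pm)\mathbf 1_J(\tau/n)],\qquad\Err_\pm=\Err_\pm([1,\lambda]).
\]
The next proposition shows that it is the only obstacle to the expansion.

\begin{proposition}\label{Reduction}
We have
\[
\P(\tau>N)=p_0+n^{-1/2}\Big(p_1+\sum_\pm\big(z\,\Gamma_\pm((1,\lambda))+\Err_\pm\big)\Big)+\Ot(n^{-2/3}).
\]
\end{proposition}
\begin{proof}
Extend $u$ across each boundary by its Taylor polynomial of degree $4$ in $x$, and call the extension $\tilde u$. We use it for $t\le N_1/n$, where $r\ge n^{-3/8}$, and at distance $\Ot(n^{-1/2})$ from the strip. There it is $C^4$ and satisfies the bounds of Lemma \ref{Brownian} for $i+j\le4$. The $C^2$ function $\tilde u_t+\frac12\tilde u_{xx}$ vanishes on the strip, so it is $\lesssim n^{-1}r^{-4}$ in this region. Taylor's formula gives
\[
\E\,\tilde u\big(t+1/n,\ x+L/\sqrt n\big)-\tilde u(t,x)=\frac{\kappa}{6n^{3/2}}\tilde u_{xxx}(t,x)+\Ot(n^{-2}r^{-4}).
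\]
Write $\tilde u[k]=\tilde u(k/n,W_k/\sqrt n)$. Summing over $k$ and using Lemma \ref{Rough}(2), we obtain
\begin{equation}\label{telescope}
\begin{split}
\E[\tilde u[\tau\wedge N_1];\tau>n]={}&\E[\tilde u[n];\tau>n]\\
&+\frac{\kappa}{6n^{3/2}}\sum_{k=n}^{N_1-1}\E[\tilde u_{xxx}[k];\tau>k]+\Ot(n^{-1}).
\end{split}
\end{equation}

\emph{The left side.} Suppose that $\tau>N_1$. Then $\tau>N$ and $\tilde u[N_1]=1$, up to negligible errors, unless one of the $D_{N_1}^\pm$ is $\Ot(n^{1/8})$. That event has probability $\lesssim n^{-3/4}$. On $\Omega_\pm\cap\{n<\tau\le N_1\}$, expansion at the boundary gives
\[
\tilde u[\tau]=-n^{-1/2}f_\pm(\tau/n)(z+R\mp\xi_\tau)+\Ot\big(n^{-1}(\lambda-\tau/n)^{-1}\big),
\]
and the remainder has mean $\Ot(n^{-1})$. The left side of \eqref{telescope} is thus
\[
\P(\tau>N)-n^{-1/2}\sum_\pm\E_\pm[z+R\mp\xi_\tau]+\Ot(n^{-3/4}).
\]

\emph{The initial term.} Recall that $u=0$ outside the strip. The variables $\tilde u[n]\mathbf 1_{\tau>n}$ and $u(1,W_n/\sqrt n)$ differ only on an event of probability $\Ot(n^{-1/2})$, on which both are $\Ot(n^{-1/2})$. We claim that
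\begin{equation}\label{initial}
\E u(1,W_n/\sqrt n)=\int u(1,x)\Big(1+\frac{\kappa(x^3-3x)}{6\sqrt n}\Big)\phi(x)\,dx+O(n^{-1}).
\end{equation}
The second derivative of $u(1,\cdot)$ is a finite signed measure, so it suffices to prove this for $x\mapsto(y-x)^+$, uniformly in $y$. Convolve this function with an even Schwartz probability density, scaled so that its Fourier transform is supported in $|s|\le c_2\sqrt n$. The function changes by at most $Cn^{-1/2}(1+\sqrt n|x-y|)^{-2}$. This changes both sides by $O(n^{-1})$, by the Berry--Esseen theorem. For small $c_2$ and $|s|\le c_2\sqrt n$, the characteristic function of $W_n/\sqrt n$ differs from $e^{-s^2/2}(1+\kappa(is)^3/(6\sqrt n))$ by at most $Cn^{-1}s^4e^{-s^2/C}$ \cite[Chapter VI]{Petrov}. Integrating this bound against $s^{-2}$ proves \eqref{initial}.

\emph{The sum.} Compare $\tilde u_{xxx}[k]\mathbf 1_{\tau>k}$ with $u_{xxx}(t,\beta_t)\mathbf 1_{\theta>t}$ for $k=\lfloor nt\rfloor$. When both indicators equal $1$, the difference is $\lesssim n^{-1/2}r^{-4}$. By Lemma \ref{Rough}, the event on which the indicators differ contributes
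\[
\lesssim\min\big((\lambda-t)^{-1/2},\ n^{-1/2}(\lambda-t)^{-3/2}\big).
\]
Integrating in $t$ gives
\[
\frac1n\sum_{k=n}^{N_1-1}\E[\tilde u_{xxx}[k];\tau>k]=\E\int_1^{\theta\wedge\lambda}u_{xxx}(t,\beta_t)\,dt+\Ot(n^{-1/4}).
\]
Insert these three estimates in \eqref{telescope} and apply Lemma \ref{Replace}.
\end{proof}

It remains to bound $\Err_\pm$. We treat the upper boundary and write $b=b_+$; the lower one follows on replacing $g$ by $-g$. We begin with a single block of time.

\begin{lemma}\label{Block}
Let $n<k_0<k_0+M\le N$ and $J=[k_0/n,(k_0+M)/n]$. Let $\eps=b'(t)/\sqrt n$ for some $t\in J$, and put
\[
\pi_0=\frac{M}{\sqrt{n(k_0-n)}},\qquad
\eta=\frac M{\sqrt n}\big(\max_Jb'-\min_Jb'\big)+\sqrt{\frac Mn}+\frac{\sqrt n}M .
\]
Then
\[
\E[R-\rho_+;\ \Omega_+,\ k_0<\tau\le k_0+M]\lesssim\pi_0\left(\eta+\min\Big(1,\frac1{M\Lambda(\eps)}\Big)\right).
\]
\end{lemma}
\begin{proof}
Put $m=\max(\sqrt n,1/\Lambda(\eps))$, $y=D_{k_0}^+$ and $W_i'=W_{k_0+i}-W_{k_0}-\eps i$. The walk $W'$ is independent of the past. By \eqref{slow}, there are deterministic $\eta_1\lesssim\eta$ and $y_1\lesssim\sqrt M$ such that, outside a negligible event,
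\[
|D^+_{k_0+i}-(y-W_i')|\le\eta_1,\qquad|W_i'|\le y_1\qquad(0\le i\le M).
\]
Lemma \ref{Rough}(1) gives the trivial bound $\Ot(\pi_0)$. We may therefore assume that $m\le M$, $\eta_1\le1$ and $y_1\le\sqrt n/\log n$. Let $y_0=\ell^3\sqrt m$, and note that $\eta\ge n^{-1/6}$.

We work on $\{\tau>k_0\}$. If $y>y_1+1$, there is no upper exit in the block. The case $y<4y_0$ has probability $\lesssim\pi_0m/M$. The remaining case, $4y_0\le y\le y_1+1$, has probability $\lesssim\pi_0$ and allows no lower exit in the block.

In this last case, discard the event that $W'$ has a record in $(y-\eta_1,y+\eta_1]$. By Lemma \ref{Mixing}, its conditional probability is $\lesssim\eta$. Outside it, an exit occurs in the block if and only if $\nu'(y)\le M$, and then $|R-R'(y)|\le\eta_1$. Up to an error $\Ot(\eta)$, the conditional expectation to be estimated is thus
\[
\E[R'(y)-\rho_+;\ \nu'(y)\le M]=h(y)-\E[h(y-W_M');\ \nu'(y)>M].
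\]
By Lemma \ref{Mixing}, the values of $h$ here are $\lesssim n^{-1/4}$ unless $\nu'(y)>M$ and $y-W_M'<3y_0$. Outside the discarded events, this exception implies $\tau>k_0+M$ and $D^+_{k_0+M}\le4y_0$. By Lemma \ref{Rough}(1), the latter event has unconditional probability $\lesssim\pi_0m/M$. The total is $\lesssim\pi_0(\eta+m/M)$.
\end{proof}

We now sum over blocks. If $b$ is not affine, let $F$ be the finite set made of $1$, $\lambda$ and the zeros of $b''$. For $1\le K\le n^{\delta_0}$, the \emph{$K$-window} of $t_0\in F$ is the set of $t\in[1,\lambda]$ with $|t-t_0|\le Kn^{-1/(2j_+(t_0))}$. Endpoints of windows and blocks are rounded to multiples of $1/n$ where necessary.

\begin{proposition}\label{Sum}
\begin{enumerate}
\item If $b$ is not affine and $J_K$ is the complement of its $K$-windows, then
$\Err_+(J_K)\lesssim K^{-1/6}n^{-\gamma}+n^{-1/6}$.
\item If $\Lambda(b'(t)/\sqrt n)\ge C^{-1}n^{-1/2}$ on an interval $J$, then $\Err_+(J)\lesssim n^{-1/6}$.
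\item In all cases, $\Err_+\lesssim n^{-\gamma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Split $J_K$ dyadically into $O(\log n)$ intervals $J$, each of length comparable to its distance from the nearest point $t_0\in F$. Fix one, write $j=j_+(t_0)$ and $\omega=\omega(t_0)$, and let $x\ge Kn^{-1/(2j)}$ be comparable to its length. On $J$ we have $|b''|\asymp x^{j-2}$, and $w(J)\asymp x^\omega$. The quantities $t-1$ and $\lambda-t$ are at least $x/C$ and vary by bounded factors.

Put $Q=\sqrt n\,x^j\ge1$, and cut $J$ into $\lceil Q^{2/3}\rceil$ blocks of $M\asymp nxQ^{-2/3}$ steps each. The three terms of $\eta$ in Lemma \ref{Block} are at most constant multiples of
\[
\frac{M^2x^{j-2}}{n^{3/2}}\asymp Q^{-1/3},\qquad x^{1/2}Q^{-1/3},\qquad x^{j-1}Q^{-1/3}.
\]
In each block, choose $t$ so as to maximize $\Lambda(b'(t)/\sqrt n)$. The slopes $b'(t)/\sqrt n$, $t\in J$, fill an interval of length $\asymp x^{j-1}n^{-1/2}$, and the blocks divide it into parts of comparable lengths. By Lemma \ref{Few}, the average over the blocks of $\min(1,1/(M\Lambda(\eps)))$ is
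\[
\lesssim\frac{\sqrt n}{Mx^{j-1}}\asymp Q^{-1/3}.
\]
Replacing $f_+$ by a constant on each block costs $\lesssim w(J)Q^{-2/3}$. Lemma \ref{Block} therefore gives
\[
\Err_+(J)\lesssim w(J)Q^{-1/3}\asymp n^{-1/6}x^{\omega-j/3}.
\]
If $\omega\ge j/3$, this is $\lesssim n^{-1/6}$. Otherwise $\omega-j/3\le-1/6$, and it is $\lesssim K^{-1/6}n^{-\omega/(2j)}$. This proves part 1.

For part 2, discard the times within $n^{-1/3}$ of $1$ or $\lambda$, and cut the rest of $J$ into blocks of $M=\lceil n^{2/3}\rceil$ steps, discarding one incomplete block. The discarded parts and the replacement of $f_+$ by constants cost $\Ot(n^{-1/6})$. In Lemma \ref{Block}, both $\eta$ and $1/(M\Lambda)$ are $O(n^{-1/6})$.

If $b$ is not affine, part 3 follows from part 1 with $K=1$ and from \eqref{weight}, since each $1$-window has $w$-measure $O(n^{-\gamma})$. If $b$ is affine, then $\gamma=0$ and \eqref{weight} suffices.
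\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Assume first that \eqref{standing} holds. By Taylor's formula, outside a negligible event,
\begin{equation}\label{taylor}
kg(\bar X_k)=W_k+\xi_k+\Ot(n^{-1/2})\qquad(n\le k\le N).
\end{equation}
Both $\{\M_n\le c\}$ and $\{\M_n<c\}$ then lie between the events $\{\tau>N\}$ for $z=-n^{-1/4}$ and for $z=n^{-1/4}$. Propositions \ref{Reduction} and \ref{Sum} give \eqref{expansion} with remainder $\Ot(n^{-1/2-\gamma})$.

For a general regular family, take a small $\delta_1>0$ and condition the law of $X$ on $|X-\mu|\le n^{\delta_1}$. Couple the two laws so that an observation is changed only when it violates this bound. The two samples agree outside a negligible event. Recenter the truncated vector and rescale $v$ so that the new linear term has variance $1$. Then \eqref{standing} holds with $B=Cn^{\delta_1}$. The changes in $\mu$, $\Sigma$, $v$ and $\kappa$, and the $L^1$ distance between the two linear terms, are smaller than every power of $n$. In particular, \eqref{taylor} holds with the walk of the truncated law.

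For the original law, \eqref{ladder} gives $\P(\chi>x)\le Ck^{-1/2}+k\P(L>x)$ for every $k$. Its ladder heights therefore have uniformly bounded moments of every order. By Lemma \ref{Stability}(2), the change in $\rho_\pm$, and hence in $p_1$, is also smaller than every power of $n$. Choosing $\delta_1$ so small that $\ell^C=O(n^\delta)$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{Boot} and \ref{Lower}}\label{Last}

Since the expansion is uniform, it applies directly to the empirical distribution.

\begin{proof}[Proof of Theorem \ref{Boot}]
We may assume that $\delta<1/2$. Let $\delta_1>0$ be small. Outside an event of probability $O(n^{-1})$, the empirical law of $X_1,\dots,X_n$ satisfies \eqref{standing} with $B=Cn^{\delta_1}$ and a larger $C_0$, and its first three moments are within $n^{-1/2+\delta_1}$ of those of $P$. The empirical versions of $v,\kappa,H_0,H_1$ then have errors $O(n^{-1/2+\delta_1})$. By the Dvoretzky--Kiefer--Wolfowitz inequality and the tail bounds on $L$, we may also assume that the empirical version of $L$ can be coupled with $L$ at $L^1$ distance $O(n^{-1/2+C\delta_1})$. Lemma \ref{Stability}(2) shows that $\rho_\pm$ is estimated with error $O(n^{-1/4+C\delta_1})$, and hence so is $p_1$. Apply the bounded case of Theorem \ref{Main} to the empirical law and the general case to $P$. Since $\gamma\le1/8$, the first claim follows.

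Let $e_n=Cn^{-1/2-\gamma+\delta}$, and let $\underline c$ and $\overline c$ be the quantiles of $\M_n$ of orders $1-\alpha-2e_n$ and $1-\alpha+2e_n$. They lie in a fixed compact subset of $(0,\infty)$, because $p_0(0+)\le1/2$ and $p_0(\infty)=1$. Theorem \ref{Main} holds with both $<$ and $\le$, so for large $C$ the atoms of $\M_n$ in this set have mass at most $e_n/2$. By the first claim, $\underline c\le\hat c\le\overline c$ with probability $1-O(n^{-1})$. This proves the coverage statement.
\end{proof}

For the lower bound, we choose the mean of a lattice walk so that the boundary is tangent to the lattice at a point where $\gamma$ is attained.

\begin{proof}[Proof of Theorem \ref{Lower}]
By symmetry, suppose that $\gamma$ is attained by $b_+$ at $t_0$. Fix a small $\eta>0$. Let $P_0,P_1$ be the laws on $\{-1,0,1\}$ with a common mean $\mu$ and standard deviations $\sigma_0,\sigma_1$, where
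\[
\sigma_0=2^{-1/2}+O(n^{-1/2}),\qquad\sigma_1=\sigma_0+\frac\eta{\sqrt n},\qquad
\mu=-\frac{\sigma_0b_+'(t_0)}{\sqrt n}+O(n^{-1}).
\]
The two $O$ terms will be chosen below. The masses tend to $1/4,1/2,1/4$ and differ by $O(\eta/\sqrt n)$. By the Hellinger bound, the laws of the two samples of size $N$ are at total variation distance at most $C\eta\le1/2$. By Lemma \ref{Stability}, the two values of $p_1$ differ by $\Ot(n^{-1/4})$. It therefore suffices to prove that
\begin{equation}\label{gap}
\Delta_n:=\sigma_0\sqrt n\,\big(P_1(\M_n\le c)-P_0(\M_n\le c)\big)\ge c_3n^{-\gamma}.
\end{equation}
Indeed, part 1 then follows by subtraction, and part 2 by Le Cam's two-point argument.

We use Section \ref{Proof} with $B=2$, $z=0$ and $\xi=0$. Under $P_l$, an exit on the side $\pm$ occurs when the integer $\pm(X_1+\dots+X_k)$ exceeds $a_\pm^l(k/n)$, where
\[
a_\pm^l(t)=\sigma_l\sqrt n\,b_\pm(t)\pm\mu nt,\qquad a_\pm^1=a_\pm^0+\eta b_\pm .
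\]
Take $K$ to be a sufficiently large power of $\log n$. By Proposition \ref{Sum}(1), the times outside the $K$-windows contribute $o(n^{-\gamma})$ to $\Err_\pm$. For an affine boundary, regard $[1,\lambda]$ as its only window. Call a window of $b_\pm$ \emph{resonant} if $b_\pm'=\pm b_+'(t_0)$ at the point that defines it, or everywhere in the affine case.

\emph{Non-resonant windows.} In such a window, $\sigma_l(\pm L-\eps)=\pm X-\eps_0$ with $|\eps_0|\asymp n^{-1/2}$. Consider a frequency $s\in[1/C,Cn^{1/4}]$. If its distance from $2\pi\mathbb Z$ is at least $n^{-1/4}$, then $1-|\E e^{isX}|\ge C^{-1}n^{-1/2}$. Otherwise $\E e^{isX}$ has modulus at least $1/2$ and argument $O(n^{-3/4})$, while $C^{-1}n^{-1/2}\le|s\eps_0|\le Cn^{-1/4}$. In both cases $|1-\E e^{is(\pm X-\eps_0)}|\ge C^{-1}n^{-1/2}$. By Proposition \ref{Sum}(2), the window contributes $o(n^{-\gamma})$.

\emph{Resonant windows.} Here $a_\pm^l$ has boundedly many monotone pieces, and its variation is bounded by a power of $\log n$. Write $\{x\}$ for the fractional part of $x$. The steps are at most $1$, so
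\[
\sigma_lR=1-\{a_\pm^l(\tau/n)\},
\]
except possibly at the times when $\lfloor a_\pm^l\rfloor$ changes. By \eqref{weight}, those times contribute $o(n^{-\gamma})$. Proposition \ref{Reduction} and Lemma \ref{Replace} now give
\begin{equation}\label{saw}
\Delta_n=\sum_\pm\ \sum_{J\text{ resonant}}\ \int_J\big(\{a_\pm^0\}-\{a_\pm^0+\eta b_\pm\}\big)\,d\Gamma_\pm+o(n^{-\gamma}).
\end{equation}

If $b_+$ is affine, take $\mu=-\sigma_1b_+'/\sqrt n$, so that $a_+^1$ is constant. Choose $\sigma_0$ so that this constant is an integer. The integrand for the upper boundary is then $1-\eta b_+$, and every other integrand is at least $-C\eta$. This proves \eqref{gap} for small $\eta$.

Suppose now that $\gamma>0$. Take $\sigma_0=2^{-1/2}$ and choose $\mu$ so that
\begin{equation}\label{phase}
a_+^0(t_0)+\eta b_+(t_0)/2\in\mathbb Z .
\end{equation}
Since $\gamma\le1/8$, the point $t_0$ is an endpoint or a zero of $b_+''$, so it has a resonant window. Consider any resonant window, defined by a point $t_1$, and write $j=j_\pm(t_1)$ and $\omega=\omega(t_1)$. In this window,
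\[
a_\pm^l(t)=a_\pm^l(t_1)+a_*\sqrt n\,(t-t_1)^j+O\big(K^{j+1}n^{-1/(2j)}\big),\qquad
a_*=\sigma_0b_\pm^{(j)}(t_1)/j!\ne0 .
\]
On each side of $t_1$, substitute $y=|a_*|\sqrt n\,|t-t_1|^j$ and use \eqref{localmass}. The error in the last display and the relative error in \eqref{localmass} are bounded by negative powers of $n$, whereas the number of jumps of the integrand is bounded by a power of $\log n$. Hence this side contributes to \eqref{saw} the amount
\[
n^{-\omega/(2j)}\big(c_4\Psi(a_\pm^0(t_1),\eta b_\pm(t_1))+o(1)\big).
\]
Here $c_4>0$ does not depend on $n$ or $\eta$, and, for a fixed sign $\iota$,
\[
\Psi(x,s)=\int_0^\infty\big(\{x+\iota y\}-\{x+s+\iota y\}\big)\,y^{\omega/j-1}\,dy .
\]

For $0<s<1$, the first factor of the integrand equals $1-s$ if $(x+\iota y,x+s+\iota y]$ contains an integer, and $-s$ otherwise. It is periodic in $y$ with mean zero, and it has a primitive bounded by $s$. By integration by parts, the integral converges uniformly in $x$, and its part over $y\ge1$ is $O(s)$. Consequently $\Psi(x,s)\ge-Cs$ for every $x$. If $x+s/2$ is an integer, the range $0<y<s/2$ gives the stronger bound $\Psi(x,s)\ge C^{-1}s^{\omega/j}-Cs$.

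Every window has $\omega/(2j)\ge\gamma$, with equality at $t_0$. Using \eqref{phase} at $t_0$, we obtain
\[
\Delta_n\ge n^{-\gamma}\big(C^{-1}\eta^{2\gamma}-C\eta+o(1)\big).
\]
Since $2\gamma<1$, a small enough $\eta$ gives \eqref{gap}.
\end{proof}

\end{document}
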